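# The reach of the full-Newton step infeasible interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The full-Newton step infeasible interior-point algorithm of Mansouri and Roos starts at $\zeta I$. Its convergence theorem assumes that $\zeta\ge\zeta^*$, where $\zeta^*$ is the least spectral norm of $X^*+S^*$ over the optimal solutions with zero duality gap. We study how far this hypothesis can be relaxed. Consider matrices of order $n$, $m$ constraints and a barrier update $\theta\le 1/(4\sqrt n)$. If the algorithm attains every accuracy without failing its proximity test, then an optimal solution with zero gap exists and $\zeta^*/\zeta\le (n+1)^{O(m)}\theta^{-2}$, whatever the data. An explicit example shows that an exponential factor is necessary. For block diagonal problems with blocks of order at most a fixed $p\ge2$, the largest possible ratio $\zeta^*/\zeta$ is $2^{\Theta(n)}\theta^{-2}$. For linear optimization with integer input the ratio is polynomial in the input length and $1/\theta$, but with unrestricted data and $\theta=1/(5n)$ it can be $2^{\Omega(\sqrt n)}$. We also give a condition that is necessary and sufficient for the algorithm never to fail, up to a polynomial change in $1/\theta$.

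**Keywords** Semidefinite optimization · Infeasible interior-point method · Full-Newton step · Starting point · Lower bound

**Mathematics Subject Classifications** 90C22 · 90C51 · 90C05

## 1 Introduction

In semidefinite optimization (SDO) one minimizes a linear function of a positive semidefinite $n\times n$ matrix subject to $m$ linear equations. Linear optimization (LO) is the case of diagonal data. Infeasible interior-point methods (IIPMs) solve such problems without a feasible starting point. Kojima et al. [9] proved global convergence of an IIPM for LO, and $O(n\log\frac1\varepsilon)$ iteration bounds for SDO were obtained in [10, 13].

Roos [14] found an IIPM for LO that needs no line search, and Mansouri and Roos [11] carried it over to SDO. Their algorithm starts at $X=S=\zeta I$. Every iteration multiplies the residuals and the barrier parameter by $1-\theta$ and then tests whether the new point is sufficiently central. We say that the algorithm *succeeds* if this test is passed in every iteration, so that an $\varepsilon$-solution is delivered for every $\varepsilon>0$. Let $\zeta^*$ be the least value of $\lambda_{\max}(X^*+S^*)$ over the optimal solutions with zero duality gap, with $\zeta^*=\infty$ if there are none. The main theorem of [11] says that the algorithm succeeds with $\theta=1/(5n)$ whenever $\zeta\ge\zeta^*$. A failed test therefore proves that $\zeta^*>\zeta$, and [11] suggests a restart with a larger $\zeta$.

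This leaves open whether the hypothesis is needed, or equivalently, what success proves. Later work on the method, such as [5, 15], studies the size and number of the steps under the same hypothesis. The detection results in [9, 10, 13, 18] point in the same direction as that of [11]: they infer from large iterates or short steps that some region contains no solution. A converse is not automatic. Tsuchiya et al. [19] showed that IIPMs with variable steps drive the residuals and $X\bullet S$ to zero even on problems with a positive duality gap. Moreover, a finite $\zeta^*$ can be arbitrarily large in fixed dimension, and doubly exponential in the dimension for small integer data [12]. We know of no earlier result that deduces a data-independent bound on $\zeta^*/\zeta$ from the success of an IIPM.

We call the supremum of $\zeta^*/\zeta$ over all successful runs on a class of problems the *reach* of the algorithm on that class. For $0<\theta\le1/(4\sqrt n)$ we prove the following.

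- The reach is at most $400\,n\,d^5\theta^{-2}$, where $d\le\min\{(n+1)^{m+1},\,2^{n(p+1)/2}\}$ and $p$ is the largest order of a diagonal block (Theorem 4.4). Hence the test eventually fails on *every* problem with a larger ratio.
- For $4\le m\le n$ the reach exceeds $2^{\lfloor m/2\rfloor}\theta^{-2}/200$, already for $p=2$ (Theorem 5.2). For fixed $p\ge2$ and unrestricted $m$ it is therefore $2^{\Theta(n)}\theta^{-2}$.
- Up to a polynomial change in $1/\theta$, success is decided by how much the optimal solutions of the perturbed problems grow when the perturbation is halved (Theorem 6.2).
- For LO with integer data and integer $\zeta$, of total length $L$, the reach is $O(nL\theta^{-2})$ (Theorem 7.1). No bound polynomial in $L$ and $1/\theta$ holds for SDO. For LO with unrestricted data and $\theta=1/(5n)$ the reach is at least $2^{\Omega(\sqrt n)}$ (Theorem 7.3).

The upper bound rests on two facts. In a successful run the central path grows at most logarithmically in the inverse of the barrier parameter, and an algebraic curve of given degree can imitate a logarithm only over a bounded range. Degree bounds were used by Basu and Mohammad-Nezhad [2] to study the convergence rate of the feasible central path. Our examples imitate the logarithm by repeated square roots, a device familiar from [3, 4]. The underlying chain of quadratic inequalities is a variant of those of Khachiyan (see [12]) and Sturm [17]. The LO example also uses the reflection construction of [3, 8].

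After fixing notation in Section 2, we recall the algorithm and develop some tools in Section 3. Sections 4 and 5 contain the upper and the lower bound. Section 6 characterizes success, Section 7 treats LO, and Section 8 states what remains open.

## 2 Notations

The space of real symmetric $n\times n$ matrices is $\mathbf S^n$, with inner product $A\bullet B=\mathbf{Tr}(AB)$, Frobenius norm $\|\cdot\|$ and Löwner order $\preceq$. For $A\succ0$ we put $\|H\|_A=\|A^{-1/2}HA^{-1/2}\|$. Then $\|H\|_A^2$ is the second derivative of $-\log\det(A+tH)$ at $t=0$, and $0\prec A\preceq cB$ implies $\|H\|_B\le c\|H\|_A$. The all-one vector is $e$, and logarithms are natural.

## 3 Preliminaries

### 3.1 The SDO problem and its perturbations

Let $A_1,\dots,A_m\in\mathbf S^n$ be linearly independent, with $m\ge1$. We consider the pair

$$(P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$

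$$(D)\quad\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

The set of feasible triples with $X\bullet S=0$ is $\mathcal F^*$, and $\zeta^*$ is the minimum of $\lambda_{\max}(X+S)$ over $\mathcal F^*$.

The problem has *blocks* of orders $n_1,n_2,\dots$ if $C$ and all $A_i$ are block diagonal with this pattern. A single block of order $n$ is allowed. Replacing $X$ by its block diagonal part preserves feasibility, $\mathbf{Tr}(X)$ and $X\bullet S$, and does not increase $\lambda_{\max}(X+S)$.

The residuals at the starting point $(\zeta I,0,\zeta I)$ are $(r_b)_i=b_i-\zeta\,\mathbf{Tr}(A_i)$ and $R_c=C-\zeta I$. For $0\le\nu\le1$ we call $(X,y,S)$ *$\nu$-feasible* if

$$A_i\bullet X=b_i-\nu(r_b)_i\quad(1\le i\le m),\qquad\sum_iy_iA_i+S=C-\nu R_c,\qquad X,S\succeq0.\tag{1}$$

These are the constraints of the perturbed problems $(P_\nu)$ and $(D_\nu)$ of [11].

Suppose that $\nu>0$ and that (1) has a solution with $X,S\succ0$. Then it has a solution with $X\bullet S=0$. It also has a unique solution with $XS=\nu\zeta^2I$, the *center* $(X(\nu),y(\nu),S(\nu))$. The center is block diagonal, and $X(\nu)$ minimizes $(C-\nu R_c)\bullet X-\nu\zeta^2\log\det X$ subject to the primal equations in (1). Convex combinations with the starting point show that if a $\nu'$-feasible triple exists, then centers exist for all $\nu\in(\nu',1]$.

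Dividing $b$, $C$ and all iterates by $\zeta$ does not affect the algorithm. We therefore take $\zeta=1$ wherever $\zeta$ is not displayed. The barrier parameter then equals $\nu$.

### 3.2 The algorithm

For $X,S\succ0$ let $P\succ0$ be the Nesterov–Todd scaling matrix, defined by $PSP=X$, and let $D=P^{1/2}$. Put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\nu}=\frac{DSD}{\sqrt\nu},\qquad\delta(X,S,\nu)=\tfrac12\|V^{-1}-V\|.$$

The eigenvalues of $V$ lie in $[1/\rho,\rho]$, where $\rho=\delta+\sqrt{1+\delta^2}$. We have $\rho<2$ for $\delta\le1/\sqrt2$, and $\rho<1.14$ for $\delta\le1/8$.

An iteration starts at a $\nu$-feasible triple with $X,S\succ0$ and $\delta(X,S,\nu)\le1/8$. Initially $\nu=1$. The *feasibility step* solves

$$A_i\bullet\Delta X=\theta\nu(r_b)_i,\qquad\sum_i\Delta y_iA_i+\Delta S=\theta\nu R_c,\qquad\Delta X+P\Delta SP=\nu S^{-1}-X,\tag{2}$$

and sets $(X^f,y^f,S^f)=(X,y,S)+(\Delta X,\Delta y,\Delta S)$ and $\nu^+=(1-\theta)\nu$. The *test* is

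$$X^f\succ0,\qquad S^f\succ0,\qquad\delta(X^f,S^f,\nu^+)\le1/\sqrt2.\tag{3}$$

If (3) holds, at most three full centering steps give a $\nu^+$-feasible triple with $\delta\le1/8$ [11, Section 5.5]. The value of $\nu$ after $k$ iterations is denoted by $\nu_k$. The accuracy $\varepsilon$ only decides when to stop, so we let the algorithm run for as long as (3) holds.

Unless stated otherwise, $\theta$ is fixed and $0<\theta\le1/(4\sqrt n)$. This range contains the value $1/(5n)$ used in [11].

The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\nu$ and $D_S=D\Delta SD/\sqrt\nu$ satisfy $D_X+D_S=V^{-1}-V$. We recall one result without proof.

**Lemma 3.1** (Lemma 5.10 in [11]) *If $\theta\le1/(2(\sqrt n+1))$ and $\|D_X\|^2+\|D_S\|^2\le1$, then (3) holds.*

### 3.3 Iterates and centers

We define

$$\Phi(X,y)=r_b^Ty-R_c\bullet(X-I),\qquad\phi(\nu)=\Phi(X(\nu),y(\nu)).$$

Note that $\phi(1)=0$. The next lemma is the usual orthogonality argument for IIPMs (cf. [11, Lemma 5.15]), applied to two arbitrary values of $\nu$.

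**Lemma 3.2** *If $(X,y,S)$ is $\nu$-feasible and $(X',y',S')$ is $\nu'$-feasible, then*

$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'+(\nu-\nu')\big(\Phi(X',y')-\Phi(X,y)\big).\tag{4}$$

*In particular,*

$$\mathbf{Tr}(X+S)=n+X\bullet S+(1-\nu)\Phi(X,y).\tag{5}$$

*Proof* By (1), $S-S'=-(\nu-\nu')R_c-\sum_i(y_i-y'_i)A_i$ and $A_i\bullet(X-X')=-(\nu-\nu')(r_b)_i$. Hence

$$(X-X')\bullet(S-S')=(\nu-\nu')\big(\Phi(X,y)-\Phi(X',y')\big),$$

which is (4). Taking $(X',y',S')=(I,0,I)$ and $\nu'=1$ gives (5). □

At a center, $\mathbf{Tr}(X+S)\ge2n\sqrt\nu\ge2n\nu$. So (5) yields

$$\phi(\nu)\ge-n.\tag{6}$$

**Lemma 3.3** *Let $(X,y,S)$ be $\nu$-feasible, with $X,S\succ0$ and $\delta=\delta(X,S,\nu)\le1/\sqrt2$. Then*

$$c^{-1}\sqrt\nu P\preceq X(\nu)\preceq c\sqrt\nu P,\qquad c^{-1}\sqrt\nu P^{-1}\preceq S(\nu)\preceq c\sqrt\nu P^{-1}$$

*with $c=6$. If $\delta\le1/8$, one may take $c=4/3$.*

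*Proof* Let $U=D^{-1}X(\nu)D^{-1}/\sqrt\nu$, so that $DS(\nu)D/\sqrt\nu=U^{-1}$. By (4) with $\nu'=\nu$ we have $(V-U)\bullet(V-U^{-1})=0$. This can be written as

$$V\bullet(U+U^{-1}-2I)=\|V-I\|^2\le4\delta^2.$$

Since $U+U^{-1}-2I\succeq0$, every eigenvalue $u$ of $U$ satisfies $u+u^{-1}-2\le4\rho\delta^2$. The right-hand side is less than $25/6$ in the first case and less than $1/12$ in the second. These are the values of the left-hand side at $u=6$ and $u=4/3$. □

We call $(\dot X,\dot y,\dot S)$, with $\dot X,\dot S\in\mathbf S^n$, a *$\nu$-direction* if $A_i\bullet\dot X=\nu(r_b)_i$ for all $i$ and $\sum_i\dot y_iA_i+\dot S=\nu R_c$. Let $\kappa(\nu)$ be the minimum of

$$\big(\|\dot X\|_{X(\nu)}^2+\|\dot S\|_{S(\nu)}^2\big)^{1/2}$$

over all $\nu$-directions. This quantity refers only to the center, but it controls the actual iterates.

**Lemma 3.4** *If $\theta\kappa(\nu)\le3/8$ for all $\nu\in(0,1]$, then the algorithm succeeds.*

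*Proof* Consider an iteration at $\nu$ and a $\nu$-direction that attains $\kappa(\nu)$. Put $H_X=\theta D^{-1}\dot XD^{-1}/\sqrt\nu$ and $H_S=\theta D\dot SD/\sqrt\nu$. By Lemma 3.3,

$$\|H_X\|^2+\|H_S\|^2\le\big(\tfrac43\theta\kappa(\nu)\big)^2\le\tfrac14.$$

Let $\Pi$ be the orthogonal projection onto $\{H\in\mathbf S^n:DA_iD\bullet H=0\text{ for all }i\}$, and let $\Pi'$ be the complementary projection. By (2), $\Pi'D_X=\Pi'H_X$ and $\Pi D_S=\Pi H_S$. With $W=V^{-1}-V$ and $Z=\Pi'H_X-\Pi H_S$ this gives

$$D_X=\Pi W+Z,\qquad D_S=\Pi'W-Z,\qquad\|Z\|\le\tfrac12.$$

Hence $(\|D_X\|^2+\|D_S\|^2)^{1/2}\le\|W\|+\sqrt2\|Z\|\le\frac14+\frac1{\sqrt2}<1$, and Lemma 3.1 applies. □

To adjust dimensions we use *padding*. We append a $1\times1$ block with cost coefficient 1, which either occurs in no constraint or is fixed to 1 by a new constraint. The new residuals vanish, so $\nu$-directions extend by zeros and $\kappa(\nu)$ does not increase. A finite $\zeta^*$ remains finite and does not decrease.

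## 4 An upper bound for the reach

In this section the update may be any number in $(0,1)$, and it may change from one iteration to the next.

### 4.1 The effect of one iteration

**Lemma 4.1** *If an iteration with update $\theta$ passes the test (3), then $\phi(\nu^+)\le\phi(\nu)+32n/\theta$.*

*Proof* Let $P^f$ be the scaling matrix of $(X^f,S^f)$. Since $\rho<2$ at this pair, $\sqrt{\nu^+}P^f\preceq2X^f$ and $\sqrt{\nu^+}(P^f)^{-1}\preceq2S^f$. Lemma 3.3 then gives $X(\nu^+)\preceq12X^f$ and $S(\nu^+)\preceq12S^f$. Applying the same lemma to $(X,y,S)$, with $c=4/3$, we get

$$\begin{aligned}X(\nu^+)\bullet S(\nu)+X(\nu)\bullet S(\nu^+)&\le16\sqrt\nu\,\big(X^f\bullet P^{-1}+P\bullet S^f\big)\\&=16\nu\,\mathbf{Tr}(2V+D_X+D_S)\\&=16\nu\,\mathbf{Tr}(V+V^{-1})\le33n\nu.\end{aligned}$$

The last step holds because the eigenvalues of $V+V^{-1}$ are at most $2\sqrt{1+1/64}$. By (4), the left-hand side equals $n\nu+n\nu^++\theta\nu(\phi(\nu^+)-\phi(\nu))$. □

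### 4.2 An algebraic equation for $\phi$

Lemma 4.1 still allows $\phi$ to grow without bound. To exclude this we use that $\phi$ is algebraic. Let

$$\bar n=\sum_j\frac{n_j(n_j+1)}2,\qquad d=\min\big\{(n+1)^{m+1},\,2^{\bar n}\big\}.\tag{7}$$

If all blocks have order at most $p$, then $\bar n\le n(p+1)/2$.

We need two standard facts [6]. By Bézout's inequality, the degrees of the irreducible components of the complex zero set of nonconstant polynomials sum to at most the product of the degrees of these polynomials. Also, the closure of the image of an irreducible variety under an affine map has degree at most that of the variety.

**Lemma 4.2** *There is a nonzero complex polynomial $F(\nu,z)$ of degree at most $d$ such that $F(\nu,\phi(\nu))=0$ whenever the center at $\nu$ exists.*

*Proof* First take as unknowns $\nu$, $y$ and symmetric block diagonal matrices $X,S$. The centers satisfy the linear equations in (1) and the $\bar n$ quadratic equations $XS+SX=2\nu I$.

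At a center, the Jacobian of this system with respect to $(X,y,S)$ is nonsingular (cf. [1]). Indeed, in a common eigenbasis of $X$ and $S$, with eigenvalues $x_i,s_i>0$, a real null vector satisfies

$$(s_i+s_j)\Delta X_{ij}+(x_i+x_j)\Delta S_{ij}=0,\qquad\Delta X\bullet\Delta S=0.$$

This forces $\Delta X=\Delta S=0$, and then $\Delta y=0$.

So each center lies on a one-dimensional component of the complex zero set on which $\nu$ is not constant. The degrees of these components sum to at most $2^{\bar n}$. The closures of their images under the affine map $(\nu,X,y,S)\mapsto(\nu,\Phi(X,y))$ are plane curves. The product of the equations of these curves has degree at most $2^{\bar n}$.

For the other bound take as unknowns $\nu,y,z$, and write $S=C-\nu R_c-\sum_iy_iA_i$. Consider the $m+1$ polynomial equations

$$\det S\cdot\big(\nu A_i\bullet S^{-1}-b_i+\nu(r_b)_i\big)=0\quad(1\le i\le m),\qquad\det S\cdot\big(z-\Phi(\nu S^{-1},y)\big)=0.$$

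They have degree at most $n+1$ and hold at $(\nu,y(\nu),\phi(\nu))$. There the Jacobian with respect to $(y,z)$ is $\det S$ times a block triangular matrix with diagonal blocks $[\nu\,\mathbf{Tr}(A_iS^{-1}A_jS^{-1})]\succ0$ and $1$. The same argument, with projection onto $(\nu,z)$, gives degree at most $(n+1)^{m+1}$. □

### 4.3 Slowly growing sequences on a plane curve

The coefficients of $F$ depend on the data. The point of the next lemma is that they play no role.

**Lemma 4.3** *Let $F$ be a nonzero complex polynomial of degree at most $d$, where $d\ge2$. Let $0<\theta<1$ and $B>0$. Suppose that $(\nu_k,z_k)$, $0\le k\le K$, are real zeros of $F$ with $z_0=0$ and*

$$0<\nu_{k+1}\le(1-\theta)\nu_k,\qquad z_{k+1}\le z_k+B\qquad(0\le k<K).$$

*Then $z_K\le12d^5B/\theta$.*

*Proof* We may assume $z_K>0$. Write $F=\sum_{j=0}^df_j(z)\nu^j$. The nonzero $f_j$ together have at most $q=d(d+1)/2$ roots, and $q+1\le d^2$. The real parts of these roots cut $[0,z_K]$ into at most $d^2$ intervals. Let the longest have length $3\ell\ge z_K/d^2$, and let $J$ be its closed middle third.

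For $z,z'\in J$ and any root $\xi$ we have $|z-z'|\le\ell\le|z'-\xi|$, whence $|z-\xi|\le2|z'-\xi|$. So on $J$ no nonzero $f_j$ vanishes, and its modulus varies by a factor of at most $2^d$.

We count the indices $k$ with $z_k\in J$. For such $k$, the terms $f_j(z_k)\nu_k^j$ sum to zero and do not all vanish. The two largest moduli therefore differ by a factor of at most $d$. With $t_k=-\log\nu_k$, this means that for some $i<j$ with $f_i,f_j\neq0$,

$$\Big|(j-i)t_k-\log\big|f_j(z_k)/f_i(z_k)\big|\Big|\le\log d.$$

Thus $t_k$ lies in an interval that depends only on $(i,j)$ and has length at most $2d\log2+2\log d\le3d$. Since $t_{k+1}-t_k\ge\theta$, this interval contains at most $4d/\theta$ of the $t_k$. There are $q$ pairs $(i,j)$, so at most $4dq/\theta$ indices satisfy $z_k\in J$.

On the other hand, each interval $[\alpha,\alpha+B)\subseteq J$ contains the first $z_k$ that is at least $\alpha$. So there are at least $\lfloor\ell/B\rfloor$ such indices. It follows that $\ell/B\le4dq/\theta+1\le4d^3/\theta$, and $z_K\le3d^2\ell\le12d^5B/\theta$. □

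### 4.4 The bound

**Theorem 4.4** *Let $d$ be as in (7), and let the algorithm use updates $\theta_k\in[\theta,1)$, where $\theta>0$. After any number of iterations that pass the test, the iterate satisfies $\mathbf{Tr}(X+S)\le800\,n\,d^5\theta^{-2}\zeta$. If the algorithm succeeds, then there is $(X^*,y^*,S^*)\in\mathcal F^*$ with*

$$\zeta^*\le\mathbf{Tr}(X^*+S^*)\le400\,n\,d^5\,\theta^{-2}\,\zeta.$$

*Proof* By Lemmas 4.1 and 4.2, Lemma 4.3 applies to $z_k=\phi(\nu_k)$ with $B=32n/\theta$. Together with (5) it gives

$$\mathbf{Tr}\big(X(\nu_k)+S(\nu_k)\big)\le2n+384\,nd^5\theta^{-2}\le400\,nd^5\theta^{-2}.$$

By Lemma 3.3 the iterate satisfies $X\preceq\rho\sqrt{\nu_k}P\preceq2X(\nu_k)$, and likewise $S\preceq2S(\nu_k)$. This proves the first claim.

If the algorithm succeeds, then $\nu_k\to0$. The vectors $y(\nu_k)$ are bounded as well, because the $A_i$ are linearly independent. Any accumulation point of the centers is $0$-feasible, has $X\bullet S=0$, and obeys the trace bound. □

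The theorem also covers the adaptive choice of updates proposed in [11, Section 6]. On every problem, a successful adaptive run has $\inf_k\theta_k\le20(nd^5\zeta/\zeta^*)^{1/2}$.

## 5 A lower bound for the reach

We now show that the factor $\theta^{-2}$ and an exponential factor occur together.

### 5.1 The example

Let $h\ge1$ be an integer and let $a\ge1$. There are $h+1$ blocks, and we write the $j$th diagonal block of $X$ as $X_j=\begin{pmatrix}\alpha_j&\beta_j\\\beta_j&\gamma_j\end{pmatrix}$. We take $C=0$ and the $2h+2$ constraints

$$\begin{aligned}&\alpha_j=1\quad(1\le j\le h+1),&&\gamma_1+2\beta_1=-1,\\&\gamma_j+2\beta_j-2\beta_{j-1}=1\quad(2\le j\le h),\qquad&&2\beta_{h+1}-2a\beta_h=0.\end{aligned}\tag{8}$$

The identity matrix violates only the equation $\gamma_1+2\beta_1=-1$. For $\zeta=1$ its right-hand side is perturbed to $2\nu-1$. So the solutions of the primal equations in (1) have the blocks

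$$X_j=\begin{pmatrix}1&u_j-1\\u_j-1&2u_{j-1}-2u_j+1\end{pmatrix}\ (1\le j\le h),\qquad X_{h+1}=\begin{pmatrix}1&a(u_h-1)\\a(u_h-1)&w\end{pmatrix},\tag{9}$$

where $u_0=\nu$ and $u_1,\dots,u_h,w$ are free. Counting parameters shows that the constraints are linearly independent. The determinants of the blocks are

$$g_j=2u_{j-1}-u_j^2\quad(1\le j\le h),\qquad g_{h+1}=w-a^2(u_h-1)^2.$$

For $\nu=0$ the blocks are positive semidefinite exactly when $u_1=\dots=u_h=0$ and $w\ge a^2$. For $w=a^2$ their largest eigenvalues are $2,\dots,2,1+a^2$. Since $(y,S)=(0,0)$ is dual feasible, we conclude that

$$\zeta^*=1+a^2.\tag{10}$$

### 5.2 An upper bound for $\kappa(\nu)$

**Lemma 5.1** *For problem (8) with $\zeta=1$ and every $\nu\in(0,1]$,*

$$\kappa(\nu)^2\le2h+4+\tfrac92\,a^22^{-h}.$$

*Proof* Since $R_c=-I$, the center minimizes

$$\mathbf{Tr}(X)-\log\det X=2h+1+2(\nu-u_h)+w-\sum_{j=1}^{h+1}\log g_j.$$

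Setting the derivatives with respect to $w$, $u_h$ and the other $u_j$ to zero gives

$$g_{h+1}=1,\qquad\frac{u_h}{g_h}=1+a^2(1-u_h),\qquad\frac{u_j}{g_j}=\frac1{g_{j+1}}\quad(1\le j<h).$$

Put $\lambda_j=u_j^2/g_j$. Then

$$\lambda_h-1=(1-u_h)(a^2u_h-1)\le\frac{(a^2-1)^2}{4a^2}\le\frac{a^2}4.$$

For $j<h$ we have $2u_j=g_{j+1}+u_{j+1}^2$, so $\lambda_j=u_j/g_{j+1}=(1+\lambda_{j+1})/2$. Therefore

$$\lambda_j\le1+2^{j-h}a^2/4\qquad(1\le j\le h).\tag{11}$$

Also $|u_j|<2$ for all $j$, by induction from $u_j^2<2u_{j-1}$.

Let $\dot X$ be the block diagonal matrix obtained by differentiating (9) in the direction

$$\dot u_j=-2^{-j}u_j\quad(0\le j\le h),\qquad\dot w=2a^2(u_h-1)\dot u_h.$$

Since $\dot u_0=-\nu$, we have $A_i\bullet\dot X=\nu(r_b)_i$ for all $i$. The derivatives of the determinants are $\dot g_j=-2^{1-j}g_j$ for $j\le h$, and $\dot g_{h+1}=0$. From $\det(X_j+t\dot X_j)=g_j+t\dot g_j-t^2\dot\beta_j^2$ we get

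$$\|\dot X_j\|_{X_j}^2=(\dot g_j/g_j)^2+2\dot\beta_j^2/g_j.$$

Summing over the blocks and using (11),

$$\begin{aligned}\|\dot X\|^2_{X(\nu)}&=\sum_{j=1}^h4^{-j}(4+2\lambda_j)+2a^24^{-h}u_h^2\\&\le2+\tfrac12a^22^{-h}+8a^24^{-h}\le2+\tfrac92a^22^{-h}.\end{aligned}$$

Because $C=0$, the choice $(\dot y,\dot S)=-(y(\nu),S(\nu))$ completes $\dot X$ to a $\nu$-direction. It has $\|\dot S\|^2_{S(\nu)}=2h+2$, and the lemma follows. □

### 5.3 The bound

**Theorem 5.2** *Let $4\le m\le n$ and $0<\theta\le1/(4\sqrt n)$. There is an SDO problem of order $n$, with $m$ constraints and blocks of order at most 2, on which the algorithm succeeds with $\zeta=1$, although*

$$\zeta^*>\frac{2^{\lfloor m/2\rfloor}}{200\,\theta^2}.$$

*Proof* Take problem (8) with $h=\lfloor m/2\rfloor-1$ and $a^2=2^h/(100\theta^2)$. Since $\theta\le1/8$, we have $a\ge1$. Pad the problem to order $n$ and $m$ constraints. The bound on $\zeta^*$ follows from (10). By Lemma 5.1,

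$$\theta^2\kappa(\nu)^2\le\frac{n+2}{16n}+\frac9{200}\le\frac3{32}+\frac9{200}<\frac9{64}.$$

So the algorithm succeeds by Lemma 3.4. □

For $\theta=1/(5n)$ and $m=n=2h+2$ with $h$ even, $a=(h+1)2^{h/2}$ is an integer, and all data entries belong to $\{0,\pm1,-a\}$. The input length is then polynomial in $n$. The unmodified algorithm of [11], started at the identity, solves this problem to every accuracy, although $\zeta^*=1+n^22^{n/2}/8$.

Theorems 4.4 and 5.2 together give our main result.

**Corollary 5.3** *Fix $p\ge2$. For $n\ge4$ and $0<\theta\le1/(4\sqrt n)$, the reach on the problems of order $n$ with blocks of order at most $p$ lies between*

$$\tfrac1{200}\,2^{\lfloor n/2\rfloor}\,\theta^{-2}\qquad\text{and}\qquad400\,n\,2^{5n(p+1)/2}\,\theta^{-2}.$$

## 6 A condition that characterizes success

By Theorem 5.2, the ratio $\zeta^*/\zeta$ does not determine the admissible updates, even up to a polynomial. We now give a quantity that does.

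For $j\ge0$ let $T_j$ be the minimum of $\mathbf{Tr}(X+S)/\zeta$ over the $2^{-j}$-feasible triples with $X\bullet S=0$. By (5), $T_0=n$. Define

$$\sigma=\max\Big\{n,\ \sup_{j\ge0}\,(T_{j+1}-T_j)\Big\},$$

with $\sigma=\infty$ if for some $j$ there is no such triple.

Suppose that all $T_j$ exist, so that all centers exist too. Let $(X^j,y^j,S^j)$ attain $T_j$, and put $\psi_j=\Phi(X^j,y^j)$. Lemma 3.2 gives $T_j=n+(1-2^{-j})\psi_j$ and

$$0\le X(\nu)\bullet S^j+X^j\bullet S(\nu)=n\nu+(\nu-2^{-j})\big(\psi_j-\phi(\nu)\big).\tag{12}$$

Consequently,

$$\phi(\nu)\le\psi_j+2n\ \text{ if }\nu\ge2^{1-j},\qquad\phi(\nu)\ge\psi_j-n\ \text{ if }\nu\le2^{-1-j}.\tag{13}$$

**Lemma 6.1** *If $\sigma<\infty$, then $\kappa(\nu)\le15\sigma$ for all $\nu\in(0,1]$.*

*Proof* For $j\ge1$ we have $0\le T_j\le n+j\sigma$, so

$$|\psi_j-(T_j-n)|=\frac{|T_j-n|}{2^j-1}\le\sigma.$$

Given $\nu$, choose $j\ge1$ with $2^{1-j}\le\nu<2^{2-j}$. If $j\ge4$, then (13) gives

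$$\psi_j-\phi(\nu)\le\psi_j-\psi_{j-3}+n\le T_j-T_{j-3}+2\sigma+n\le6\sigma.$$

If $j\le3$, the same bound follows from $\psi_j\le4\sigma$ and (6). By (12), the positive semidefinite matrices

$$\hat X=X(\nu)^{-1/2}X^jX(\nu)^{-1/2},\qquad\hat S=S(\nu)^{-1/2}S^jS(\nu)^{-1/2}$$

therefore satisfy $\mathbf{Tr}(\hat X+\hat S)\le7\sigma$. Subtracting the center from $(X^j,y^j,S^j)$ and multiplying by $\nu/(\nu-2^{-j})\le2$ gives a $\nu$-direction. Hence

$$\kappa(\nu)^2\le4\big(\|\hat X-I\|^2+\|\hat S-I\|^2\big)\le4(49\sigma^2+2n)\le225\sigma^2.\qquad\square$$

**Theorem 6.2** *Let $0<\theta\le1/(4\sqrt n)$. If $\sigma\le1/(40\theta)$, then the algorithm succeeds. If the algorithm succeeds, then $\sigma\le150\,n/\theta^2$.*

*Proof* The first statement follows from Lemmas 6.1 and 3.4.

Suppose that the algorithm succeeds. Then all centers and all $T_j$ exist. For $j\ge1$ let $k$ be the last index with $\nu_k\ge2^{1-j}$, and let $l$ be the first index with $\nu_l\le2^{-2-j}$. Then $l-k\le2+(\log8)/\theta\le3/\theta$. Put $B=97n/\theta^2$. By (13) and Lemma 4.1,

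$$\psi_{j+1}-\psi_j\le\phi(\nu_l)-\phi(\nu_k)+3n\le B.$$

For $j=1$ we have $k=0$, and so also $\psi_1\le\phi(\nu_l)+n\le B$. Hence $\psi_j\le jB$ for all $j\ge1$. Finally $T_1-T_0=\psi_1/2\le B/2$, and for $j\ge1$,

$$T_{j+1}-T_j=(1-2^{-j})(\psi_{j+1}-\psi_j)+2^{-j-1}\psi_{j+1}\le\tfrac32B.\qquad\square$$

The hypothesis $\zeta\ge\zeta^*$ of [11] implies $\sigma=n$. Indeed, (4) and (5) then give $\psi_j\le\Phi(X^*,y^*)=\mathbf{Tr}(X^*+S^*)-n\le0$, so that $0\le T_j\le n$. By Theorem 6.2, the weaker condition $\sigma=O(n)$ already permits an update of order $1/n$, and hence an iteration bound of the same order as in [11].

## 7 The linear case

For diagonal data we write the problem as $\min\{c^Tx:Ax=b,\ x\ge0\}$, with dual slack vector $s$ and dual residual $r_c=c-\zeta e$.

### 7.1 Integer data

We use Hoffman's bound in the following form [7, 16]. Consider a solvable system of linear equations and inequalities in $q$ unknowns, whose matrix is integral with all subdeterminants at most $\Delta$ in modulus. A point that violates each constraint by at most $\eta$ is then within distance $q\Delta\eta$ of a solution, in the maximum norm.

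**Theorem 7.1** *Let $A,b,c$ and $\zeta$ be integral, of total binary length $L$. If the algorithm succeeds, then $\zeta^*/\zeta=O(nL\theta^{-2})$.*

*Proof* Let $k=\lceil c_0L/\theta\rceil$, with a constant $c_0$ to be chosen, and let $(x,y,s)$ be the center at $\nu=\nu_k\le\exp(-c_0L)$. By Lemma 4.1 and (5),

$$t:=e^T(x+s)\le(2n+32nk/\theta)\zeta.$$

Since $A$ has full row rank, Cramer's rule gives $\|y\|\le2^{O(L)}(1+t)$.

By Theorem 4.4 the system $Ax=b$, $A^Ty+s=c$, $c^Tx=b^Ty$, $x,s\ge0$ is solvable. Its subdeterminants are $2^{O(L)}$, by Hadamard's inequality. Up to sign, the center violates its equations by $\nu r_b$, $\nu r_c$ and $\nu(n\zeta^2+r_c^Tx-r_b^Ty)$. So some solution lies within distance $\nu2^{O(L)}(1+t)$ of the center. For a sufficiently large absolute constant $c_0$ this distance is at most $1+t$. Hence $\zeta^*\le3t+2=O(nL\theta^{-2})\zeta$. □

The integer example in Section 5.3 shows that no bound polynomial in $L$ and $1/\theta$ holds for SDO.

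### 7.2 Unrestricted data

The dependence on $L$ in Theorem 7.1 cannot be dropped. To show this we replace the parabolas in (9) by polygons with exponentially many vertices, described compactly by reflections as in [3, 8].

**Lemma 7.2** *For every integer $h\ge1$ there are a polytope $Q$ with at most $h(4h+3)$ facets and affine functions $u,w$, each mapping $Q$ onto $[0,1]$, such that $G(t)=\max\{w(x):x\in Q,\ u(x)=t\}$ satisfies*

$$G(0)=0,\qquad0\le G(t)-G(t/2)\le(2/3)^h\quad(0<t\le1).$$

*Proof* Let $H_i$ be the convex hull of the points $(2^j,2^{-j})$, $j=0,1,\dots,2^i$. With $\tau=4^{-2^i}$, the reflection $(\xi,\eta)\mapsto(\eta/\tau,\tau\xi)$ sends the $j$th point to the point with index $2^{i+1}-j$. It preserves $\eta+\tau\xi$ and changes the sign of $\eta-\tau\xi$, which is nonnegative on $H_i$. Therefore

$$H_{i+1}=\big\{(\xi',\eta'):\ \eta'+\tau\xi'=\eta+\tau\xi,\ \ |\eta'-\tau\xi'|\le\eta-\tau\xi\ \text{ for some }(\xi,\eta)\in H_i\big\}.$$

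Indeed, the right-hand side is convex and consists of the segments joining the points of $H_i$ to their mirror images. Since $H_0$ is a segment, $H_i$ is an affine image of a polytope with at most $2i+2$ facets. Taking the cone over this polytope and truncating it, we see that

$$E=\{(\alpha\eta,\alpha):(\xi,\eta)\in H_{2h},\ \alpha\ge0,\ \alpha\xi\le1\}$$

is an affine image of a polytope with at most $4h+3$ facets.

The set $E$ is the convex hull of the origin and the points $(4^{-j},2^{-j})$, $0\le j\le4^h$. Its upper boundary is the graph of an increasing concave piecewise linear function $g$ on $[0,1]$ with $t\le g(t)\le\sqrt t$. Let $t_0=4^{-4^h}$. On each piece $[4^{-j-1},4^{-j}]\subseteq[t_0,1]$ the slope is $\frac232^j$ and $g(t)\ge2^jt$. So $tg'(t)\le\frac23g(t)$ for almost all $t>t_0$.

Let $Q$ be the lifted description of the system $(u_{i-1},u_i)\in E$, $1\le i\le h$, and put $u=u_0$ and $w=u_h$. Then $G$ is the $h$-fold composition of $g$, which is increasing and concave, with $G(0)=0$. For almost all $t>t_0$ the chain rule gives $tG'(t)\le(2/3)^h$. For almost all $t\le t_0$ concavity gives

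$$tG'(t)\le G(t)\le t_0^{2^{-h}}=4^{-2^h}\le(2/3)^h.$$

Integrating $G'$ from $t/2$ to $t$ completes the proof. □

**Theorem 7.3** *Let $h\ge1$ be an integer and $n\ge8(h(4h+3)+1)$. There is an LO problem with $n$ variables and real data on which the algorithm succeeds with $\zeta=1$ and $\theta=1/(5n)$, although*

$$\zeta^*\ge\frac{(3/2)^h}{h(4h+3)}.$$

*Proof* Let $Q$ be as in Lemma 7.2, with $N$ facets. We use the facet slacks as coordinates, scaled to equal 1 at the analytic center of $Q$. Then $Q=\mathcal A\cap\mathbf R^N_+$ for an affine space $\mathcal A$ containing $e$, and the optimality condition of the analytic center says that $e^Tx=N$ on $\mathcal A$. For $x\in Q$ we thus have $(Ne-x)/(N-1)\in Q$. This implies $u(e),w(e)\ge1/N$.

Let $M=(3/2)^h$. Consider the problem in $\tilde x=(x,x_{N+1})\ge0$ with zero objective and constraints

$$x\in\mathcal A,\qquad u(x)=0,\qquad x_{N+1}=1+M\big(w(e)-w(x)\big),$$

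written with independent equations. It is feasible, and every feasible point has $w(x)=0$. Hence $M/N\le\zeta^*<\infty$.

In $(P_\nu)$ the objective is $\nu e^T\tilde x$, and only the second constraint changes, to $u(x)=\nu u(e)$. On this slice of $Q$ the function $w$ takes all values from $\nu w(e)$ up to its maximum $G(\nu u(e))$. So the optimal value is $\nu v(\nu)$, where

$$v(\nu)=N+\max\big\{0,\ 1+M\big(w(e)-G(\nu u(e))\big)\big\}.$$

By Lemma 7.2, $v(\nu/2)-v(\nu)\le1$.

Let $(\tilde x,y,s)$ be $\nu$-feasible with $s^T\tilde x=0$. Since $s=\nu e-A^Ty$, every $\tilde x'$ that is feasible for $(P_{\nu'})$ satisfies

$$0\le s^T\tilde x'=\nu\big(e^T\tilde x'-v(\nu)\big)+(\nu'-\nu)r_b^Ty.$$

Taking $\nu'=\nu/2$ and $\tilde x'$ optimal gives $r_b^Ty\le2$. Taking $\nu'=1$ and $\tilde x'=e$ then gives $e^Ts\le\nu+2(1-\nu)\le2$. Hence $v(2^{-j})\le T_j\le v(2^{-j})+2$, and $T_{j+1}-T_j\le3\le N+1$.

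So $\sigma=N+1$, and Lemma 6.1 gives $\kappa(\nu)\le15(N+1)$. After padding to $n\ge8(N+1)$ variables we have $\theta\kappa(\nu)\le3/8$, and Lemma 3.4 applies. □

## 8 Concluding remarks

The convergence theorem of [11] has a converse that does not depend on the data, and an exponential loss in this converse is unavoidable. The proof of Theorem 4.4 uses the third equation in (2) only to bound $\mathbf{Tr}(2V+D_X+D_S)$. For the two alternative feasibility steps proposed in [11, Section 6] this trace is still at most $2\rho n$, so the theorem holds for them with slightly larger constants.

Success, as defined here, concerns all accuracies at once. By Lemma 4.1, the iterates need exponentially many iterations to become exponentially large when $\theta=1/(5n)$. Also, Theorem 4.4 says that the test fails if $\zeta^*/\zeta$ is too large, but it does not say in which iteration.

Two gaps remain. Without restrictions on the blocks or on $m$, our bounds place the reach between $2^{\Omega(n)}\theta^{-2}$ and $2^{O(n^2)}\theta^{-2}$. For LO with real data and $\theta=1/(5n)$ they place it between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. We do not know the true order of the exponent in either case.

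## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**(3), 746–768 (1998)
2. Basu, S., Mohammad-Nezhad, A.: On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630 (2021)
3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**(2), 193–205 (2001)
4. Fawzi, H., Saunderson, J., Parrilo, P.A.: Semidefinite approximations of the matrix logarithm. Found. Comput. Math. **19**, 259–296 (2019)
5. Gu, G., Roos, C.: Counterexample to a conjecture on an infeasible interior-point method. SIAM J. Optim. **20**(4), 1862–1867 (2010)
6. Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theor. Comput. Sci. **24**, 239–277 (1983)
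7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
8. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. Lect. Notes Comput. Sci. **6655**, 287–300 (2011)
9. Kojima, M., Megiddo, N., Mizuno, S.: A primal-dual infeasible-interior-point algorithm for linear programming. Math. Program. **61**, 263–280 (1993)
10. Kojima, M., Shida, M., Shindoh, S.: Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math. Program. **80**, 129–160 (1998)
11. Mansouri, H., Roos, C.: A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. Numer. Algorithms **52**, 225–255 (2009)
12. Porkolab, L., Khachiyan, L.: On the complexity of semidefinite programs. J. Glob. Optim. **10**, 351–365 (1997)
13. Potra, F.A., Sheng, R.: A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. SIAM J. Optim. **8**, 1007–1028 (1998)
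14. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
15. Roos, C.: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. SIAM J. Optim. **25**(1), 102–114 (2015)
16. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
17. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**(4), 1228–1248 (2000)
18. Todd, M.J., Ye, Y.: Approximate Farkas lemmas and stopping rules for iterative infeasible-point algorithms for linear programming. Math. Program. **81**, 1–21 (1998)
19. Tsuchiya, T., Lourenço, B.F., Muramatsu, M., Okuno, T.: A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696 (2019)
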